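# THE CRITICAL VARIATION GAUGE FOR STRONG UNIFORM ESTIMATION OF CONDITIONAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let the covariate have a density bounded below on $[0,1]^d$, and let the conditional distribution function $F(t|x)$ be continuous in $t$ and Hölder of order $\alpha\le1$ in $x$, uniformly in $t$, all constants being known. Put $q=2+d/\alpha$. For $d=1$, Härdle, Janssen and Serfling obtained the almost sure rate $(\log n/n)^{1/q}$, uniformly in $t$ and $x$. We show that a suitable estimator keeps this rate when the supremum over $t$ is replaced by the variation norm with gauge $u^q\log(1/u)/\log\log(1/u)$. No estimator keeps it for a gauge whose ratio to this one tends to infinity at $0$. Exact rates are also found in $p$-variation for all $p>1$, both for arbitrary estimators and for linear smoothers, and for conditional functionals indexed by a $p$-variation ball.

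*Key words and phrases.* Conditional distribution function, strong uniform rates, lower bounds, $\Phi$-variation, linear smoothers.

**1. Introduction, formulation and examples.** Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $Y$ is real and $X$ has a density bounded below on $J=[0,1]^d$. Suppose that the conditional distribution function (df) $F(t|x)$ is continuous in $t$ and Hölder of order $\alpha\in(0,1]$ in $x$, uniformly in $t$. Put

$$q=2+d/\alpha,\qquad q'=q/(q-1),\qquad \rho_n=(\log n/n)^{1/q}.$$

For $d=1$ and a Hölder design density, Theorem 3.2 of Härdle, Janssen and Serfling (1988), cited below as HJS, gives a kernel estimator with

$$\sup_x\sup_t|F_n(t|x)-F(t|x)|=O(\rho_n)\quad\text{a.s.}\tag{1.1}$$

The right-hand side is the optimal rate of Stone (1982). We ask how far the left-hand side can be enlarged under the same smoothness hypothesis. The norm in $t$ determines for which families of functions $\beta$ the functionals

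$$r_\beta(x)=\int\beta(y)\,dF(y|x)$$

are estimated simultaneously. The supremum norm serves for families of bounded total variation, such as the indicators and bounded monotone scores in HJS.

We identify df's with measures, and intervals have the form $(a,b]$ unless stated otherwise. A *gauge* is a nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. For a finite signed measure $H$, let

$$\|H\|_\Phi=\inf\Big\{a>0:\ \sum_i\Phi(|H(A_i)|/a)\le1\text{ for all finite families of disjoint intervals }A_i\Big\}.$$

The gauge $u^p$ gives the $p$-variation norm $\|H\|_{(p)}$. We put $\|H\|_{(\infty)}=\sup_A|H(A)|$, which is equivalent to the norm in (1.1). Our main result, Theorem 2.1, identifies the critical gauge for (1.1) as

$$\Phi_q(u)=u^q\Lambda(u),\qquad \Lambda(u)=\frac{\log(1/u)}{\log\log(1/u)}\quad(0<u\le e^{-e}),\tag{1.2}$$

with $\Lambda(u)=e$ for larger $u$. The rate $\rho_n$ is attainable in $\|\cdot\|_{\Phi_q}$, uniformly in $x$. It is unattainable in $\|\cdot\|_\Phi$ if $\Phi(u)/\Phi_q(u)\to\infty$ as $u\downarrow0$. The same methods settle the following problems. For concreteness we quote the answers for $d=\alpha=1$, where $q=3$.

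EXAMPLE 1. *The $p$-variation norms.* The best uniform rate is $(\log n/n)^{1/3}$ for $p\ge3$ and $n^{-(p-1)/(2p)}$ for $1<p<3$.

EXAMPLE 2. *Large families of functionals.* Uniformly over $x$ and over all $\beta$ of $p$-variation at most $1$, the best rate for $r_\beta(x)$ is $(\log n/n)^{1/3}$, $n^{-1/3}\log n$ or $n^{-1/(2p)}$, according as $p<3/2$, $p=3/2$ or $p>3/2$. Up to additive constants, these families are uniform Donsker classes for every $p<2$ [Dudley (1992)]. Thus the Donsker property does not suffice for the rate in (1.1).

EXAMPLE 3. *Kernel estimators.* No empirical df with weights depending only on the design attains $\rho_n$ in $p$-variation for any finite $p$. For $p=3$ the best such estimator has rate $(\log n/n)^{2/7}$.

EXAMPLE 4. *A single design point.* At a fixed interior $x$, the minimax rate in $3$-variation is $(\log\log n/n)^{1/3}$.

The closest earlier results have no covariate. Taylor (1972) found the critical gauge $u^2/\log\log(1/u)$ for Brownian paths. Dudley (1992) showed that the empirical process is bounded in probability in $p$-variation for $p>2$, and Qian (1998) found the iterated logarithm at $p=2$. These results describe a given process, whereas our lower bounds must hold for all estimators.

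With a covariate, Einmahl and Mason (2000, 2005) sharpened HJS by obtaining exact constants and uniformity in the bandwidth. They treat the centered kernel process indexed by a class of Vapnik–Chervonenkis (VC) type. Minimax rates for losses averaged over $x$ are known in total variation [Li, Neykov and Balakrishnan (2022)] and in Wasserstein distance [Dombry, Modeste and Pic (2023)]. Both papers assume smoothness in $x$ in the metric of the loss. Tang and Yang (2025) treat Hölder classes of test functions, up to logarithmic factors, for smooth conditional densities. Here only the df is smooth in $x$ and the loss is stronger than the hypothesis, which changes the critical exponents. We know of no earlier determination of these rates.

The form of (1.2) can be anticipated. An interval of conditional probability $w$ can be estimated with error about $(w/n)^{1/q}$ if the bandwidth is adapted to $w$, a principle used for densities by Patschkowski and Rohde (2016). Hence $q$th powers of errors add up over a partition. Choosing the worst partition costs a factor $\log\log n$. The factor $\log n$ caused by the supremum over $x$ is needed only for a few large increments, which leaves room in the gauge for the small ones.

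Section 2 contains the general theory and Example 1. Examples 2–4 are treated in Section 3. The estimator is constructed in Section 4.

**2. General results on rates in variation norms.** Fix $0<\alpha\le1$, $L>0$ and $0<\kappa\le1$, and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. Let $\mathcal P$ be the set of laws on $J\times\mathbb R$ that satisfy the following.

ASSUMPTIONS.

(A.1) $X$ has a density that is at least $\kappa$ on $J$.

(A.2) $|F(t|x)-F(t|x')|\le L|x-x'|^\alpha$ for all $t\in\mathbb R$ and $x,x'\in J$.

(A.3) $F(\cdot|x)$ is continuous for each $x\in J$.

We call $e_n$ the *exact rate* for a loss if both of the following hold.

(a) Some sequence of estimators has loss $O(e_n)$ a.s. under every law in $\mathcal P$.

(b) If a sequence of estimators has loss $O_P(e_n')$ under every law in $\mathcal P$, then $e_n=O(e_n')$.

In (b) the constants may depend on the law, so (b) is a converse to statements such as (1.1). An estimator of $F(\cdot|x)$ may be any data-dependent finite signed measure. Positive constants $c,C$ depend only on $d,\alpha,L,\kappa$, and on $p$ where it occurs.

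THEOREM 2.1. (i) *The exact rate over $\mathcal P$ for the loss $\sup_{x\in J}\|\hat F_n(\cdot|x)-F(\cdot|x)\|_{\Phi_q}$ is $\rho_n$.*

(ii) *Let $\Phi$ be a gauge with $\Phi(u)/\Phi_q(u)\to\infty$ as $u\downarrow0$. For every sequence of estimators there is a law in $\mathcal P$ under which $\sup_{x\in J}\|\hat F_n(\cdot|x)-F(\cdot|x)\|_\Phi$ is not $O_P(\rho_n)$.*

THEOREM 2.2. *The exact rate over $\mathcal P$ for the loss $\sup_{x\in J}\|\hat F_n(\cdot|x)-F(\cdot|x)\|_{(p)}$ is*

$$\rho_n\quad\text{if }q\le p\le\infty,\qquad\qquad n^{-(p-1)/(p(q-1))}\quad\text{if }1<p<q.$$

REMARKS 2.1. (i) One estimator, a continuous df for each $x$, attains all the rates in Theorems 2.1, 2.2 and 3.1. It uses $\alpha$, $L$ and $\kappa$. We do not consider adaptation or computation.

(ii) In all our lower bounds $X$ is uniform and the joint density lies between $1/2$ and $3/2$ on $J\times[0,1]$. For $d=1$ these laws satisfy hypothesis (3.4) of HJS. We do not assume, as their Theorem 2.3 does, that each functional in a family obeys a Hölder condition of its own.

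The upper bounds rest on a count of the intervals on which the error is large. Put $s_n=6+\log\log n$ and $k_n=n^{1/(q-1)}$.

LEMMA 2.1. *Let $n\ge3$, $t\ge1$ and $z\in J$. There is a continuous df $\hat G$, computed from the sample, such that under each law in $\mathcal P$ the following holds outside an event of probability at most $C(e^{-t}+e^{-k_n/2})\log n$. For every $x\in J$ with $L|x-z|^\alpha\le1/n$ there is a measure $\mu$ of total mass $3$ such that*

$$k\le C\left\{\frac{s\,[\mu(A_1\cup\dots\cup A_k)+e^{-s}]}{nu^q}+\Big(\frac{t}{nu^q}\Big)^{1/2}\right\}\tag{2.1}$$

*whenever $s\in\{6,s_n\}$, $u>0$ and $A_1,\dots,A_k$ are disjoint intervals with $|\hat G(A_i)-F(A_i|x)|\ge u$.*

Section 4 is devoted to its proof. For the lower bounds we begin with a standard inequality.

LEMMA 2.2. *Let $f\ge1/2$ and $f+g_1,\dots,f+g_N$ be probability densities with respect to one measure, with $n\int g_i^2\le\frac14\log N$. Let $P_i$ be the law of $n$ independent observations from $f+g_i$. Then $N^{-1}\sum_iP_i(E_i)\le N^{-1/4}$ for any disjoint events $E_1,\dots,E_N$.*

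PROOF. Let $P_0$ correspond to $f$. By the Cauchy–Schwarz inequality,

$$P_i(E_i)\le\Big(1+\int g_i^2/f\Big)^{n/2}P_0(E_i)^{1/2}\le N^{1/4}P_0(E_i)^{1/2},$$

and $\sum_iP_0(E_i)^{1/2}\le N^{1/2}$. □

A *patch* in a cube $Q\subset J$ is a function $g$ on $J\times[0,1]$ with the following properties. It vanishes for $x\notin Q$ and satisfies $|g|\le1/2$ and $\int_0^1g(x,y)\,dy=0$. For each $t$, the function $x\mapsto\int_0^tg(x,y)\,dy$ is $\alpha$-Hölder on $J$ with constant $L/2$. If $g_1,g_2,\dots$ are patches in disjoint cubes, then $1+\sum_rg_r$ is the density of a law in $\mathcal P$.

Say that a loss is *forced to level* $e_n$ if, for every cube $Q$ and all large $n$, there is a random patch in $Q$, with finitely many values, that has the following effect. For any estimator and any fixed patches in other cubes, the loss is at least $e_n$ with probability at least $1/2$. The probability is taken over both the patch and the sample. The next step is a device for individual lower bounds, as in Antos, Györfi and Kohler (2000).

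LEMMA 2.3. *If a loss is forced to level $e_n$, then* (b) *holds.*

PROOF. Suppose $e_n/e_n'$ is unbounded. Take disjoint cubes $Q_r$ and sufficiently large $n_r$ with $e_{n_r}/e'_{n_r}\to\infty$. Choose the random patches $g_r$ for $(Q_r,n_r)$ independently. Let $\pi_r$ be the probability, under $1+\sum_jg_j$ and given the patches, that the loss at $n_r$ is at least $e_{n_r}$. Then $E\pi_r\ge1/2$, so $E\limsup\pi_r\ge1/2$ by Fatou's lemma. For some realization of the patches $\limsup\pi_r>0$, and under that law the loss is not $O_P(e_n')$. □

For a dyadic interval $I\subset(0,1]$, let $\psi_I$ equal $2/|I|$ on its left half, $-2/|I|$ on its right half and $0$ elsewhere. Its indefinite integral is a tent of height $1$ on $I$. Write $\psi=\psi_{(0,1]}$. Our first patch is Stone's construction.

LEMMA 2.4. *Let $\beta$ be bounded, with $b=|\int\beta\psi|>0$. The loss $\sup_x|\hat r_n(x)-r_\beta(x)|$ is forced to level $cb\rho_n$.*

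PROOF. Let $\theta(x)=(a-\frac L2|x|^\alpha)_+$. Since $d/\alpha=q-2$, the support of $\theta$ has volume $Ca^{q-2}$, and

$$\int\theta^2\le Ca^q.\tag{2.2}$$

Take $a=c\rho_n$ and $N=\lceil n^{(q-2)/(2q)}\rceil$. For large $n$, $Q$ contains $N$ disjoint translates of the support, with centers $x_1,\dots,x_N$. Use the patch $\theta(x-x_i)\psi(y)$ with $i$ uniformly distributed. Lemma 2.2 applies if $c$ is small. An error below $ab/2$ at all the centers identifies $i$, so it has probability at most $N^{-1/4}$. □

The second patch hides perturbations at many scales of $y$ above one point $x$. It is analyzed one coordinate at a time, in the manner of Assouad (1983).

Let $N_0$ be the least power of two that is at least $\max(2^8,2^q)$. Let $N\ge N_0$ and $1/\ell_0\ge1$ be powers of two, and put $\ell_j=\ell_0N^{-j}$. Let $D\ge1$ satisfy

$$n\ell_D^{\,q-1}\ge\log N.\tag{2.3}$$

For $1\le j\le D$, a *node of level $j$* is a dyadic subinterval of $(0,1]$ of length $\ell_{j-1}$. Its *children* are its $N$ dyadic subintervals of length $\ell_j$. Each node $V$ chooses a child $I(V)$, uniformly and independently. With $z$ the center of $Q$ and $c_1$ a small constant, put

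$$a_j=c_1\Big(\frac{\ell_j\log N}{n}\Big)^{1/q},\qquad\theta_j(x)=\min\Big\{a_j,\big(2a_j-\tfrac L2|x-z|^\alpha\big)_+\Big\},$$

$$g(x,y)=\sum_{j=1}^D\theta_j(x)\sum_{V\text{ of level }j}\psi_{I(V)}(y).\tag{2.4}$$

Let $\chi$ be a bounded function on $(0,1]$ with $\int\chi\psi\ge1$. Let $\chi_I$ be its copy on $I$ under the increasing affine change of variable, extended by $0$. Given an estimator, put $H=\hat F_n(\cdot|z)-F(\cdot|z)$. Call a node of level $j$ *missed* if some child $I$ satisfies

$$\Big|\int\chi_I\,dH\Big|\ge a_j/2.\tag{2.5}$$

Let $M_j$ be the total length of the missed nodes of level $j$.

LEMMA 2.5. *For large $n$,* (2.4) *is a patch in $Q$. For any estimator and any fixed patches in other cubes, $D^{-1}\sum_jM_j\ge1/2$ with probability at least $1/2$.*

PROOF. By (2.3), $a_j/\ell_j\le c_12^{j-D}$, so $|g|\le4c_1\le1/2$. This bound persists if a term is removed from (2.4). Also $N\le n$, so $a_1\le\rho_n$ and $g$ is supported over $Q$ for large $n$.

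As a function of $\xi=\frac L2|x-z|^\alpha$, $\theta_j$ has slope $-1$ on $(a_j,2a_j)$ and is constant on either side. These intervals are disjoint because $a_{j+1}\le a_j/2$. For each $t$, $\int_0^tg\,dy$ is a combination of the $\theta_j$ with coefficients in $[0,1]$. It is therefore $1$-Lipschitz in $\xi$, and $g$ is a patch.

Fix a node $V$ of level $j$ and condition on the choices of all other nodes. For each child $I$,

$$n\iint(\theta_j\psi_I)^2\le Cna_j^q/\ell_j=Cc_1^q\log N\le\tfrac14\log N.$$

The vector of integrals $\int\chi_I\,dF(\cdot|z)$, indexed by the children of $V$, equals a known vector plus $a_j\int\chi\psi$ in coordinate $I(V)$. Hence the $N$ events that $V$ is not missed, one for each value of $I(V)$, are disjoint. By Lemma 2.2, $V$ is missed with probability at least $1-N^{-1/4}\ge3/4$. Thus $E(1-M_j)\le1/4$, and Markov's inequality completes the proof. □

If $\chi=\operatorname{sign}\psi$, then (2.5) implies that $|H(A)|\ge a_j/4$ for one of the two halves $A$ of $I$.

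PROOF OF THEOREM 2.1. (i) Divide $J$ into $O(n^{q-2})$ cubes whose side $h$ satisfies $Lh^\alpha\le1/n$. On each cube let $\hat F_n(\cdot|x)$ be the estimator of Lemma 2.1 for its center, with $t=(q+1)\log n$. By the Borel–Cantelli lemma, a.s. for all large $n$, (2.1) holds for every $x\in J$.

Fix $x$, put $H=\hat F_n(\cdot|x)-F(\cdot|x)$, and fix disjoint intervals $A_i$. We have $\sum_i|H(A_i)|\le2$. Together with (2.1) for $s=6$, this shows that the $k$th largest of the $|H(A_i)|$ is at most

$$b_k=\begin{cases}Ck^{-2/q}\rho_n,&k\le\log n,\\ C(kn)^{-1/q},&\log n<k\le k_n,\\ 2/k,&k>k_n.\end{cases}\tag{2.6}$$

In particular, all are at most $a=C(t/n)^{1/q}$. For $j\ge0$, let $\nu_j$ be the number of intervals with $2^{-j-1}a<|H(A_i)|\le2^{-j}a$, and let $\mu_j$ be their total $\mu$-mass. Then $\sum_j\mu_j\le3$. By (2.1) for $s=s_n$, and again by $\sum_i|H(A_i)|\le2$,

$$\nu_j2^{-jq}\le C\Big\{\frac{s_n}{t}(\mu_j+e^{-s_n})+2^{-jq/2}\Big\},\qquad\nu_j\le2^{j+2}/a.\tag{2.7}$$

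Use the first bound for $j\le j_n=\lceil\log_2n\rceil$ and the second for $j>j_n$. Since $\Lambda$ is nonincreasing,

$$\sum_i\Phi_q\Big(\frac{|H(A_i)|}{a}\Big)\le C\,\frac{s_n\Lambda(2^{-j_n})}{\log n}\big(3+(j_n+1)e^{-s_n}\big)+C\sum_{j\ge0}2^{-jq/2}\Lambda(2^{-j})+\frac4a\sum_{j>j_n}2^{-j(q-1)}\Lambda(2^{-j}).$$

The first two terms are bounded, and the third tends to $0$ because $q\ge3$. As $\Phi_q(u)/u$ is increasing, multiplying $a$ by a constant brings the sum below $1$. Hence $\|H\|_{\Phi_q}\le C\rho_n$.

Conversely, $\|H\|_{\Phi_q}\ge\|H\|_{(q)}\ge\|H\|_{(\infty)}$. So (b) follows from Lemmas 2.3 and 2.4, with $\beta$ the indicator of $(0,1/2]$.

(ii) Apply Lemma 2.5 with $\chi=\operatorname{sign}\psi$, $D=N\asymp(\log n)^{1/2}$ and $\ell_0\asymp n^{-1/(2q)}$. Then $\ell_D=n^{-1/(2q)+o(1)}$, so (2.3) holds for large $n$. Suppose that $N^{-1}\sum_jM_j\ge1/2$.

Go through the levels $j=1,\dots,N$ in order. In each missed node that is not contained in an interval already selected, select one child satisfying (2.5). The selected intervals are disjoint; let $S$ be their final total length. Level $j$ contributes length at least $(M_j-S)/N$. Summing over $j$ gives $S\ge1/2-S$, so $S\ge1/4$.

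Each selected interval $I$ has a half $A_I$ with $|H(A_I)|\ge u_I$, where $u_I=\frac14c_1(|I|\log N/n)^{1/q}$. Therefore

$$\sum_Iu_I^q\ge c\,\frac{\log\log n}{n},\qquad\max_Iu_I\le\ell_0^{1/q}\rho_n.\tag{2.8}$$

Let $\omega_n=\inf\{\Phi(u)/\Phi_q(u):0<u\le\ell_0^{1/q}\}$, so that $\omega_n\to\infty$. Since $\Lambda(\ell_0^{1/q})\ge c\log n/\log\log n$, we have for every $K\ge1$

$$\sum_I\Phi\Big(\frac{|H(A_I)|}{K\rho_n}\Big)\ge\omega_n\Lambda(\ell_0^{1/q})\frac{\sum_Iu_I^q}{K^q\rho_n^q}\ge\frac{c\,\omega_n}{K^q}.$$

The loss is thus forced to level $c\,\omega_n^{1/q}\rho_n$, and Lemma 2.3 applies. □

PROOF OF THEOREM 2.2. For $p\ge q$ we have $\|H\|_{(\infty)}\le\|H\|_{(p)}\le\|H\|_{\Phi_q}$, so the proof of Theorem 2.1(i) gives both bounds. For $1<p<q$, (2.6) and $n=k_n^{q-1}$ give

$$\|H\|_{(p)}^p\le\sum_kb_k^p\le C\big\{\rho_n^p\log n+n^{-p/q}k_n^{1-p/q}+k_n^{1-p}\big\}\le Ck_n^{1-p}.$$

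For the converse, use Lemma 2.5 with $\chi=\operatorname{sign}\psi$, $N=N_0$, $D=1$ and the smallest $\ell_0$ allowed by (2.3). Then $a_1\asymp\ell_1\asymp1/k_n$. If $M_1\ge1/2$, there are at least $1/(2\ell_0)$ disjoint intervals with $|H(A)|\ge a_1/4$. The loss is forced to level $ck_n^{1/p-1}$, and Lemma 2.3 applies. □

**3. Exact rates in three applications.** The model remains $\mathcal P$ throughout.

3.1. *Families of conditional functionals.* For $1\le p<\infty$, let $\mathcal B_p$ be the set of functions $\beta$ on $\mathbb R$ with $\sum_i|\beta(y_i)-\beta(y_{i-1})|^p\le1$ for all finite increasing sequences $(y_i)$. Estimators $\hat r_{\beta,n}(x)$ need not be linear in $\beta$.

THEOREM 3.1. *The exact rate over $\mathcal P$ for the loss $\sup_{\beta\in\mathcal B_p}\sup_{x\in J}|\hat r_{\beta,n}(x)-r_\beta(x)|$ is*

$$\rho_n\quad\text{if }p<q',\qquad n^{-1/q}\log n\quad\text{if }p=q',\qquad n^{-1/(p(q-1))}\quad\text{if }p>q'.$$

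PROOF. We use $\int\beta\,d\hat F_n(\cdot|x)$ with the estimator of Theorem 2.1, and argue as in the usual proof of the Love–Young inequality. Let $v(y)\in[0,1]$ be the supremum of the sums defining $\mathcal B_p$ over sequences in $(-\infty,y]$. Then $v$ is nondecreasing and $|\beta(y)-\beta(y')|^p\le|v(y)-v(y')|$.

For $j\ge0$, the level sets of $\lfloor2^jv\rfloor$ partition $\mathbb R$ into at most $2^{j+1}$ intervals, and these partitions are nested. Their endpoints are immaterial because $H$ has no atoms. Let $\beta_j$ be constant on each such interval, equal to one of the values of $\beta$ there. Then $\beta_j\to\beta$ uniformly and $|\beta_j-\beta_{j-1}|\le2^{-(j-1)/p}$. Since $H(\mathbb R)=0$, telescoping and (2.6) give

$$\Big|\int\beta\,dH\Big|\le C\sum_{j\ge0}2^{-j/p}\sum_{k\le2^{j+1}}b_k\le C\Big\{\rho_n\sum_{k\le\log n}k^{-1/p-2/q}+n^{-1/q}\sum_{k\le k_n}k^{-1/p-1/q}+k_n^{-1/p}\Big\}.$$

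As $k_n^{-1/q'}=n^{-1/q}$, this has the stated order in each case.

For $p<q'$, the lower bound follows from Lemmas 2.3 and 2.4, with $\beta$ the indicator of $(-\infty,1/2]$.

For $p\ge q'$, use Lemma 2.5 with $N=N_0$ and $\chi(y)=\sin2\pi y$, for which $\int\chi\psi=4/\pi$. Consider the finitely many functions

$$\beta=c\sum_{j=1}^D\ell_j^{1/p}\sum_{|I|=\ell_j}\pm\chi_I.\tag{3.1}$$

They vanish outside $[0,1]$. Since $p>1$, for small $c$,

$$|\beta(y)-\beta(y')|\le c\sum_j\ell_j^{1/p}\min\{2,\,2\pi|y-y'|/\ell_j\}\le|y-y'|^{1/p}.$$

Hence they belong to $\mathcal B_p$.

Given estimators $\hat r_{\beta,n}$, choose $\hat F_n(\cdot|z)$ among the finitely many possible values of $F(\cdot|z)$ so as to minimize the largest discrepancy from $\hat r_{\beta,n}(z)$ over (3.1). This at most doubles the largest error over (3.1). Matching the signs in (3.1) to those of $\int\chi_I\,dH$ shows that the loss is at least

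$$c\sum_j\ell_j^{1/p}\,\frac{M_j}{\ell_{j-1}}\,a_j\ge c\,n^{-1/q}\sum_{j=1}^D\ell_j^{1/p-1/q'}M_j.$$

If $p=q'$, take $\ell_0=1$ and the largest $D$ allowed by (2.3). Then $D\asymp\log n$, and the loss is forced to level $cn^{-1/q}\log n$. If $p>q'$, take $D=1$ and $\ell_1\asymp1/k_n$. The loss is then forced to level $ck_n^{-1/p}$. Lemma 2.3 completes the proof. □

3.2. *Kernel estimators and other linear smoothers.* A *linear smoother* has the form

$$\hat F_n(t|x)=\sum_{i=1}^nW_{ni}(x)\,1\{Y_i\le t\},$$

with real weights that are measurable functions of $x$ and $X_1,\dots,X_n$. This covers the estimators of HJS for all kernel and bandwidth sequences. It also covers local polynomial and nearest neighbor weights that are tuned without using the responses.

THEOREM 3.2. *Among linear smoothers, the exact rate over $\mathcal P$ for the loss of Theorem* 2.2 *is*

$$(\log n/n)^{(p-1)/(pq-2)}\quad\text{if }2\le p<\infty,\qquad\qquad n^{-(p-1)/(p(q-1))}\quad\text{if }1<p<2.$$

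Thus linear smoothers are optimal for $1<p<2$. They lose a power of $\log n$ at $p=2$ and a power of $n$ for $2<p<\infty$.

PROOF. For the upper bound, use the cubes in the proof of Theorem 2.1. On each take the empirical measure $P_m$ of the responses of the $m=\lceil n\varepsilon^{q-2}\rceil$ nearest neighbors of its center, where $\varepsilon\in[1/k_n,1]$ is a power of two. Let $\bar P_m$ be its mean given the design. By (4.1) below, a.s. for large $n$, the increments of $\bar P_m-F(\cdot|x)$ are at most $C\varepsilon$. Over disjoint intervals they sum to at most $2$, so $\|\bar P_m-F(\cdot|x)\|_{(p)}\le C\varepsilon^{1-1/p}$.

Put $Z=P_m-\bar P_m$. By (4.2) below and the bounded differences inequality, a.s. for large $n$, in every cube, any $k\le m$ disjoint intervals satisfy $\sum_i|Z(A_i)|\le C\{(k+\log n)/m\}^{1/2}$. The $k$th largest increment is at most $1/k$ times this bound, and it is also at most $2/k$. Summation gives

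$$\|Z\|_{(p)}\le\|Z\|_{(2)}\le C(\log n/m)^{1/2}\quad(p\ge2),\qquad\|Z\|_{(p)}\le Cm^{1/p-1}\quad(1<p<2).$$

Take $\varepsilon\asymp(\log n/n)^{1/(q-2/p)}$ in the first case and $\varepsilon\asymp1/k_n$ in the second.

For $p<2$, the lower bound is contained in Theorem 2.2. Let $p\ge2$ and let $e_n$ be the stated rate. Suppose that a linear smoother has loss $O_P(e_n')$ under every law, with $e_n/e_n'$ unbounded. We show that its weights would solve a binary regression problem too well.

Take disjoint cubes $Q_r$ and sufficiently large $n=n_r$ with $e_n/e_n'\to\infty$. Choose distinct powers of two $\ell=\ell^{(r)}\asymp(\log n/n)^{1/(q-2/p)}$. In $Q_r$ use the bump $\theta$ and the $N$ centers $x_j$ of Lemma 2.4, now with $a=c\ell$. Put $v_j(x)=\ell^{-1/p}\theta(x-x_j)$. Its height is $c\ell^{1-1/p}\asymp e_n$, and (2.2) gives $n\int v_j^2\le\frac14\log N$ for small $c$.

Write $T\xi(x)=\sum_iW_{ni}(x)\xi_i$, and let $\|\cdot\|$ be the maximum modulus over the centers. Apply Lemma 2.2 to the densities $1+v_j(x)y$ on $J\times\{-1,1\}$. It yields an index $j$ with the following property, where $v=v_j$. If the design is uniform and the $\xi_i$ are conditionally independent signs with means $v(X_i)$, then

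$$P\{\|T\xi-v\|\ge ce_n\}\ge1/2.\tag{3.2}$$

Fix such an index for each $r$. All orders below are taken along $n_r$.

Under the uniform law on $J\times[0,1]$, the variables $\sigma_i=\operatorname{sign}\psi(Y_i)$ are fair signs independent of the design, and $\|T\sigma\|$ is at most twice the loss. Put $R=E(\|T\sigma\|\mid X_1,\dots,X_n)$. By Kahane's inequality [Ledoux and Talagrand (1991), Theorem 4.7] and the Paley–Zygmund inequality, $\|T\sigma\|\ge R/2$ with conditional probability at least an absolute constant. Hence $R=O_P(e_n')$. For any conditionally independent signs $\eta_i$ with conditional means $\bar\eta_i$, symmetrization gives

$$E(\|T(\eta-\bar\eta)\|\mid X_1,\dots,X_n)\le2R=O_P(e_n').\tag{3.3}$$

Let $\zeta_r=\operatorname{sign}\sum_{|I|=\ell}\psi_I$ and $\lambda=2\ell^{1/p-1}\ge1$. Then

$$g_r(x,y)=\theta(x-x_j)\sum_{|I|=\ell}\psi_I(y)=\lambda v(x)\zeta_r(y)$$

is a patch in $Q_r$. The $\zeta_r$ are orthonormal with mean zero, so under $1+\sum_rg_r$ the signs $\eta_i=\zeta_r(Y_i)$ have means $\lambda v(X_i)$. Hölder's inequality over the $2/\ell$ intervals on which $\zeta_r$ is constant shows that $\|T\eta-\lambda v\|$ is at most $\lambda$ times the loss.

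With (3.3) this gives $\|T\bar\xi-v\|=O_P(e_n')$, where $\bar\xi_i=v(X_i)$. This statement involves only the uniform design. Applying (3.3) to $\xi$ now yields $\|T\xi-v\|=O_P(e_n')$, contradicting (3.2). □

3.3. *A single design point.* Without the supremum over $x$, the iterated logarithm in (1.2) appears in the rate itself. This gives a minimax counterpart of the theorem of Qian (1998). Put $\tau_n=(\log\log n/n)^{1/q}$.

COROLLARY 3.1. *Let $z$ be interior to $J$. There are estimators $\hat G_n$ with*

$$\sup_{\mathcal P}P\{\|\hat G_n-F(\cdot|z)\|_{(q)}>C\tau_n\}\to0.$$

*For all large $n$, every estimator satisfies $\sup_{\mathcal P}P\{\|\hat G_n-F(\cdot|z)\|_{(q)}\ge c\tau_n\}\ge1/2$.*

PROOF. The lower bound is (2.8), for a cube centered at $z$. For the upper bound use Lemma 2.1 with $t=2s_n$, so that the exceptional probability tends to $0$. By (2.1) with $k=1$ and $s=6$, all increments of the error are at most $a=C(t/n)^{1/q}$. Splitting at $j_n$ as before, (2.7) gives $\sum_j\nu_j2^{-jq}\le C$. Hence the $q$-variation is at most $Ca$. □

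**4. Proof of Lemma 2.1.** We select a df that agrees with the local empirical measures at all bandwidths at once. Selection from a region defined by sums of increments goes back at least to Davies and Kovac (2004). Separating ordinary intervals from rare exceptional ones follows Taylor (1972) and Qian (1998).

Order the sample by the distance of $X_i$ from $z$. Let $P_m$ be the empirical measure of the first $m$ responses, and let $\bar P_m$ be its mean given the design. For each power of two $\varepsilon\in[1/k_n,1]$, put $m=m(\varepsilon)=\lceil n\varepsilon^{q-2}\rceil$.

Let $h=(4/\kappa)^{1/d}\varepsilon^{1/\alpha}$. If $h\le1$, the number of design points within distance $h$ of $z$ is binomial with mean at least $4n\varepsilon^{q-2}\ge\max(2m,4k_n)$. By Chernoff's bound it is at least $m$, except with probability $e^{-k_n/2}$. If $h>1$, all the points are within distance $h$. Thus, outside an event of probability $Ce^{-k_n/2}\log n$,

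$$\sup_y|\bar P_m(y)-F(y|z)|\le L(4/\kappa)^{\alpha/d}\varepsilon\quad\text{for all these }\varepsilon.\tag{4.1}$$

We condition on a design satisfying (4.1). The ordered responses are then independent.

Fix a sequence $\mathcal G$ of continuous df's that is dense, in the supremum norm, among all continuous df's. Let $G_0\in\mathcal G$ be within $1/n$ of $F(\cdot|z)$. With $B=2L(4/\kappa)^{\alpha/d}+2$, we have $|\bar P_m(A)-G_0(A)|\le B\varepsilon$ for all intervals $A$.

We next need a moment bound. Put $Z=P_m-\bar P_m$. For an interval $V$, let $S_k(V)$ be the supremum of $\sum_i|Z(A_i)|$ over at most $k$ disjoint subintervals of $V$. For $s\ge2$ we claim that

$$(ES_k(V)^s)^{1/s}\le Cm^{-1}\{sk\,(m\bar P_m(V)+s)\}^{1/2}.\tag{4.2}$$

Indeed, $S_k(V)\le2\sup_A|Z(A)|$, where $A$ ranges over unions of at most $k$ subintervals of $V$. This class has VC dimension at most $2k$. Symmetrize with fair signs $\sigma_i$ and condition on the responses, $\nu$ of which lie in $V$. The entropy bound for VC classes gives

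$$E_\sigma\sup_A\Big|\sum_i\sigma_i1_A(Y_i)\Big|\le C(k\nu)^{1/2}$$

[van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8]. By the bounded differences inequality [McDiarmid (1989)], the $L^s$ norm of this supremum exceeds its mean by at most $C(s\nu)^{1/2}$. Finally, $Ee^\nu\le e^{2E\nu}$ gives $(E\nu^s)^{1/s}\le C(E\nu+s)$. This proves (4.2).

Let $c_0\le1$ be a small constant. For $s\in\{6,s_n\}$ and a power of two $\varepsilon\le1$, put

$$w=c_0n\varepsilon^q/s.$$

Call $(\varepsilon,s)$ *admissible* if $w\ge\varepsilon$. This implies $\varepsilon\ge1/k_n$, so there are at most $C\log n$ admissible pairs. For such a pair and a continuous df $G$, define

$$U(G)=\sup\sum_i\big(|P_m(A_i)-G(A_i)|-(B+2)\varepsilon\big)_+.$$

The supremum is over finite families of disjoint intervals with $G(A_i)<w$. Rational endpoints suffice, so $U(G)$ is measurable. We show that

$$EU(G_0)\le4\varepsilon e^{-s}/w.\tag{4.3}$$

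Let $w'=\min(w,1)$. Cut $\mathbb R$ into at most $2/w'$ consecutive cells $V$, each of $G_0$-mass $w'$ except that the last may be lighter. An interval with $G_0(A)<w$ meets at most two cells, and its term in $U(G_0)$ is at most $(|Z(A)|-2\varepsilon)_+$. Splitting it at the cell boundary gives

$$U(G_0)\le\sum_V\sup_{k\ge1}\big(S_k(V)-k\varepsilon\big)_+\le\sum_V\sum_{k\ge1}\frac{S_k(V)^s}{(k\varepsilon)^{s-1}}.$$

Admissibility gives $\varepsilon\le w'$ and $s\le m\varepsilon\le mw'$. Hence $\bar P_m(V)\le(B+1)w'$, and (4.2) yields $(ES_k(V)^s)^{1/s}\le C_1(skw'/m)^{1/2}$, with $C_1\ge1$ independent of $c_0$. Choose $c_0=(eC_1)^{-2}$. Since $m\varepsilon^2\ge n\varepsilon^q$ and $s\ge6$, the expected contribution of each cell is at most

$$\varepsilon\Big(\frac{C_1^2sw'}{m\varepsilon^2}\Big)^{s/2}\sum_{k\ge1}k^{1-s/2}\le2\varepsilon e^{-s}(w'/w)^{s/2}\le2\varepsilon e^{-s}w'/w.$$

Summing over the cells proves (4.3).

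Changing one response changes $U(G_0)$ by at most $2/m$. So, except with probability $e^{-t}$, it exceeds its mean by at most $(2t/m)^{1/2}$. Call $G$ *accepted* if

$$U(G)\le\varepsilon\Big\{\frac{4e^{-s}}{w}+\Big(\frac{2t}{n\varepsilon^q}\Big)^{1/2}\Big\}\tag{4.4}$$

for every admissible pair. Let $\hat G$ be the first accepted member of $\mathcal G$, or its first member if none is accepted. Outside an event of the probability stated in the lemma, $G_0$ is accepted, and therefore so is $\hat G$.

It remains to verify (2.1) in that case. Let $L|x-z|^\alpha\le1/n$ and put $\mu=\hat G+G_0+F(\cdot|x)$. Take $s$, $u$ and $A_1,\dots,A_k$ as in the lemma. We may assume $u\le1$. Let $\varepsilon$ be the largest power of two not exceeding $u/(2B+10)$.

If $w<\varepsilon$, then $\mu(A_i)\ge u>w$ for every $i$. Thus $k\le\mu(\bigcup_iA_i)/w$, which implies (2.1).

Otherwise $(\varepsilon,s)$ is admissible, and $|F(A_i|x)-G_0(A_i)|\le4/n\le4\varepsilon$. Hence $|\hat G(A_i)-G_0(A_i)|\ge(2B+6)\varepsilon$, and one of $\hat G(A_i)$ and $G_0(A_i)$ differs from $P_m(A_i)$ by at least $(B+3)\varepsilon$. At most $\mu(\bigcup_iA_i)/w$ of the intervals have $\mu(A_i)\ge w$. Each of the others contributes at least $\varepsilon$ to $U(\hat G)$ or to $U(G_0)$. By (4.4),

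$$k\le\frac{\mu(\bigcup_iA_i)+8e^{-s}}{w}+2\Big(\frac{2t}{n\varepsilon^q}\Big)^{1/2}.$$

Since $w=c_0n\varepsilon^q/s$ and $\varepsilon\asymp u$, this is (2.1). □
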